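# Guided quasi-likelihood with censored data: minimax rates at small dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract:** A quasi-likelihood specifies only two moments of the response, yet the theory of its guided local version under right censoring needs the whole conditional law to be smooth in the covariate. We determine what can be achieved without this assumption. The covariate is scalar, and the guide is linear in its parameters, with an error whose second derivative is at most $L\le 1$. The variance is $\sigma^2V(m)$, with $\sigma$ known, small and at least $1/n$. The standardized response has $q\ge2$ bounded moments. The censoring distribution has Hölder smoothness $r>1$ in time and depends arbitrarily on the covariate. We find the pointwise minimax rate for all $q$ and $r$. For $q\ge12$ and $r\ge4$ it is
$$\sigma n^{-1/2}+L^{1/5}(\sigma^2/n)^{2/5}+\sigma^4 .$$
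Without a variance function, the last term becomes $\sigma^3$. Both rates are attained by an explicit quasi-score, tuned using $\sigma,L,q,r$, that does not estimate the censoring distribution.

**Keywords and phrases:** Minimax lower bound, parametric guide, quasi-likelihood, right censoring, small dispersion, variance function.

## 1. Introduction

Quasi-likelihood [19] estimates a regression function from the relation between the mean and the variance of the response. Its local version is due to [5]. Following the idea of a parametric start [7], it was shown in [6] that a guide can lower the bias of the local estimator without raising its variance. Talamakrouni, El Ghouch and Van Keilegom [16], continuing [15], extended this result to right censored data. They use the synthetic response of [11], with the censoring distribution estimated by Beran's method [1].

Two features of their theorem leave room for improvement. First, its Assumption A3 requires four covariate derivatives of the conditional distribution of the observed data, so the theory is no longer a two-moment theory. Second, the variance of the synthetic response does not vanish when the response is precise. Precise responses, such as large counts, are common in quasi-likelihood. The Poisson experiment of [16], for instance, has means between about 20 and 400.

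We ask how well one can do if nothing is assumed about the dependence on the covariate, except through the first two moments of the response. Uniform consistency is then impossible, but the unavoidable error shrinks quickly with the dispersion $\sigma^2$, provided that censoring is smooth *in time*. We find its exact order, together with the full minimax rate, for small known $\sigma$, a scalar covariate and a guide that is linear in its parameters.

Suppose, for example, that the standardized response has twelve bounded moments and that the censoring distribution has four bounded time derivatives. Discarding the censored observations leaves a bias of order $\sigma^2$. We show that the best possible order is $\sigma^3$ without a variance function and $\sigma^4$ with one. No guide lowers these bounds, even a correct one. With complete data, knowledge of the variance function can improve only a constant [3]. Here it improves the rate.

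The closest positive results use doubly robust transformations [13]. Sandqvist [14] shows that they attain the oracle behaviour when the product of two nuisance errors is small enough. Such conditions cannot hold uniformly in our model, where neither conditional distribution can be learned. Minimax theory for a smooth target with rough nuisances has been developed for treatment effects in [10] and [8], with Hölder nuisances and fixed noise. Minimax bounds for regression with a given guide and complete Gaussian data are in [20]. We know of no earlier minimax result for censored regression in terms of the dispersion.

We use three ideas from earlier work. Expansions in a small variance are classical for exponential dispersion models [9] and for measurement error [2], and [4] uses them to correct moment conditions. Tsiatis [17] observed that censored data reveal only the derivatives of the joint survival function on the diagonal. Hiding a mixture inside an irregular dependence on the covariate is a device of Robins and Ritov [12]. The new ingredients are the quasi-score, the matching mixtures and the resulting rates.

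Section 2 describes the model and the estimator. Section 3 contains the upper bound, the lower bound and a limit law. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

## 2. Model and methodology

We observe $n$ independent copies of $(X,T,\delta)$, where $X\in[0,1]$, $T=\min(Y,C)$ and $\delta=1\{Y\le C\}$. The response $Y$ and the censoring variable $C$ are independent given $X$. Write $m(x)=E(Y|X=x)$ and $G(t|x)=P(C\le t|X=x)$. The target is $\eta(x_0)=g(m(x_0))$, for a known link $g$ and a fixed $x_0\in(0,1)$.

Fix $A>1$, $\tau>0$ and $0<z_0<\min(1,\tau/4)$, and put $\mathcal M=[2z_0,\tau-2z_0]$. We assume that $\mu=g^{-1}$ is continuously differentiable on $\mathbb R$ with $1/A\le\mu'\le A$. The variance function $V$ is Lipschitz with values in $[1/A,A]$. Means will lie in $\mathcal M$, so the usual links and variance functions are covered after a modification outside that range.

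### 2.1. The guide

The guide is the family $\tilde\eta+\mathcal S$. Here $\tilde\eta$ is a known measurable function such that $\mu(\tilde\eta)$ stays in a compact subset of the interior of $\mathcal M$. The set $\mathcal S$ is a fixed finite-dimensional space of functions, analytic on a neighbourhood of $[0,1]$, that contains the affine functions. This covers a non-random guide, as well as the polynomial and sinusoidal guides used in [16].

Choose a basis $s_1=1$, $s_2=x-x_0,\dots,s_J$ of $\mathcal S$ whose orders of vanishing at $x_0$ are $0=\nu_1<\nu_2<\dots<\nu_J$. For a bandwidth $h\le1$, let
$$I=[x_0-h,x_0+h]\cap[0,1],\qquad N=nh,\qquad \mathbf X(x)=\big(h^{-\nu_j}s_j(x)\big)_{j\le J}.$$
We write $\mathbf X_i=\mathbf X(X_i)$ and $m_\beta(x)=\mu\{\tilde\eta(x)+\beta^T\mathbf X(x)\}$.

### 2.2. A quasi-score for censored data

Let $r>1$ denote the smoothness of $G$ in time. Take smooth functions $k_1$ and $k_2$ as follows. The function $k_1$ vanishes for $u\le-2$ and equals $u$ for $u\ge-1$, and $k_2$ is supported in $[-2,-1]$. Moreover,
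$$\int_{-2}^0u^jk_1(u)\,du=0,\qquad \int u^jk_2(u)\,du=1\{j=0\},\qquad 0\le j\le\lceil r\rceil-2 .$$
For $\lambda\in\{0,3/2,2\}$ and a time bandwidth $w\ge\sigma$, define
$$\psi(t,\delta;m)=\delta(t-m)+(1-\delta)\psi_0(t;m),$$
$$\psi_0(t;m)=\lambda w\,k_1\Big(\frac{t-m}{w}\Big)+\Big(1-\frac\lambda2\Big)\frac{\sigma^2V(m)}{w}\,k_2\Big(\frac{t-m}{w}\Big).\tag{2.1}$$

To see the purpose of (2.1), suppose that the censoring density at $m+\zeta$ is close to $\gamma_0+\gamma_1\zeta$. The mean of $\psi$ given $Y=m+z$ is then close to
$$P(C\ge m)\,z-\Big(1-\frac\lambda2\Big)\gamma_0\{z^2-\sigma^2V(m)\}+\Big(\frac\lambda3-\frac12\Big)\gamma_1z^3 .\tag{2.2}$$
The first two terms have mean zero whatever the value of $\gamma_0$. The choice $\lambda=3/2$ also removes the third term. The choice $\lambda=2$ does not use $V$. The choice $\lambda=0$ is the least sensitive to heavy tails.

Set
$$\Psi_1(\beta)=\sum_{X_i\in I}\delta_i\mathbf X_i\{T_i-m_\beta(X_i)\},\qquad \Psi_0(\beta)=\sum_{X_i\in I}(1-\delta_i)\mathbf X_i\,\psi_0(T_i;m_\beta(X_i)).$$
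If $\Gamma=\sum_{X_i\in I}\delta_i\mathbf X_i\mathbf X_i^T$ is nonsingular, then $-\Psi_1$ is the gradient of a strongly convex function and hence a bijection. We start from the complete-case fit and iterate:
$$\Psi_1(\beta^{(0)})=0,\qquad \Psi_1(\beta^{(l+1)})=-\Psi_0(\beta^{(l)}).$$
The estimator is $\hat\eta=\tilde\eta(x_0)+\beta^{(n)}_1$. If $\Gamma$ is singular, we put $\hat\eta=\tilde\eta(x_0)$.

## 3. Theoretical properties

Fix $q\ge2$, $r>1$ and $K\ge4\sup V^{1/2}$. The Hölder norm of order $r$ bounds the derivatives up to order $\lceil r\rceil-1$ and the Hölder constant of the last one, with exponent $r-\lceil r\rceil+1$.

**Assumption 3.1.**

- **M1.** The density $f_X$ of $X$ satisfies $1/A\le f_X\le A$ on $[0,1]$.
- **M2.** The function $m$ takes values in $\mathcal M$, and $\eta=\tilde\eta+s+e$ with $s\in\mathcal S$ and $|e''|\le L$.
- **M3.** For every $x$, $E(|Y-m(x)|^q\,|\,X=x)\le(K\sigma)^q$.
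- **M4.** For every $x$, $G(\tau|x)\le1-1/A$, and the Hölder norm of order $r$ of $t\mapsto G(t|x)$ on $[0,\tau]$ is at most $A$.
- **M5.** For every $x$, $Var(Y|X=x)=\sigma^2V(m(x))$.

Let $\mathcal P_1$ be the class of laws satisfying M1–M4, and let $\mathcal P_2$ be the quasi-likelihood class, which also satisfies M5. The number $L$ measures the error of the guide, and $L=0$ means that the guide is correct. The censoring distribution and the higher moments of $Y$ need only be measurable in $x$. Only $n$, $\sigma$ and $L$ vary below, and constants may depend on everything else.

Put $\omega=q/(q+r-1)$ and
$$\kappa_1=\min\{3,\ \omega(r+1)\},\qquad \kappa_2=\min\big\{4,\ q,\ 2+\omega(r-1),\ \max(3,\omega(r+1))\big\}.$$
With $D(N)=\sigma^{3q/(2q-1)}N^{-(q-2)/(2q-1)}$, define
$$R_1(N)=\frac{\sigma}{\sqrt N}+\sigma^{\kappa_1}+D(N),\qquad R_2(N)=\frac{\sigma}{\sqrt N}+\sigma^{\kappa_2}+\min\{\sigma^3,D(N)\}.$$
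For $p=1,2$, let $h_p$ be the largest $h\in(0,1]$ with $Lh^2\le R_p(nh)$, and set $\rho_p=R_p(nh_p)$. Since $R_p$ is continuous and decreasing,
$$\rho_p\asymp\inf_{0<h\le1}\{Lh^2+R_p(nh)\}.\tag{3.1}$$

### 3.1. The upper bound

We take $h=h_p$ and define
$$w_*=\sigma^\omega,\qquad w_N=(\sigma^{2q}N)^{1/(2q-1)},\qquad \bar w=\min\{w_*,\max(w_N,\sigma)\}.$$
For $p=1$ we use $(\lambda,w)=(2,\bar w)$. For $p=2$ we use $(3/2,\bar w)$ if $w_*^{r+1}+D(N)\le\sigma^3$, and $(0,w_*)$ otherwise.

**Theorem 3.1.** *Let $p\in\{1,2\}$ and $\alpha\in(0,1)$. There are $M,\sigma_0>0$ such that, whenever $1/n\le\sigma\le\sigma_0$ and $0\le L\le1$,*
$$\sup_{P\in\mathcal P_p}P\big(|\hat\eta-\eta(x_0)|>M\rho_p\big)\le\alpha .$$

### 3.2. The lower bound

**Theorem 3.2.** *Let $p\in\{1,2\}$. There are $c,\sigma_0>0$ such that, whenever $1/n\le\sigma\le\sigma_0$ and $0\le L\le1$, every estimator $\check\eta$ satisfies*
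$$\sup_{P\in\mathcal P_p}P\big(|\check\eta-\eta(x_0)|\ge c\rho_p\big)\ge1/3 .$$
*This remains true if $X$ is known to be uniform and $Y$ is known to lie in $[0,\tau]$.*

Thus $\rho_p$ is the minimax rate, with no logarithmic gap. It has a simple form unless the tails are heavy and the censoring is very smooth.

**Corollary 3.1.** *In the range of Theorems 3.1 and 3.2, if $q\ge8$ or $q\ge2(r-1)$, then*
$$\rho_p\asymp\sigma n^{-1/2}+L^{1/5}(\sigma^2/n)^{2/5}+\sigma^{\kappa_p}.$$
*If $q\ge12$ and $r\ge4$, then $\kappa_1=3$ and $\kappa_2=4$.*

**Remark 3.1.** The first two terms form the usual rate for complete data, and they contain the whole benefit of the guide. The third term is the price of dropping covariate smoothness. It depends on neither $n$ nor $L$. Outside the range of the corollary, the term $D$ can dominate. For example, if $q=4$, $r=10$, $L=0$ and $n\asymp\sigma^{-4}$, then $\rho_1\asymp\sigma^{20/7}$, while the other terms are of order $\sigma^3$.

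### 3.3. Asymptotic normality

The next result shows that the bias reduction property of [16] is preserved.

**Theorem 3.3.** *Let $q\ge12$ and $r\ge4$, let $\mathcal S$ consist of the affine functions, and take $\lambda=3/2$ and $w=\sigma^{4/5}$. Consider laws in $\mathcal P_2$ with $\sigma=\sigma_n$ and with $L$, $f_X$, $\eta$ and $G$ fixed. Suppose that $f_X$, $\eta$, $(\eta-\tilde\eta)''$ and $x\mapsto G(m(x)|x)$ are continuous at $x_0$. If $nh\to\infty$, $nh^5=O(\sigma^2)$ and $nh\sigma^6\to0$, then, with $m=m(x_0)$,*
$$\frac{\sqrt{nh}}{\sigma}\Big\{\hat\eta-\eta(x_0)-\frac{h^2}{6}(\eta-\tilde\eta)''(x_0)\Big\}\xrightarrow{d}\mathcal N\Big(0,\ \frac{g'(m)^2\,V(m)}{2f_X(x_0)\{1-G(m|x_0)\}}\Big).$$

**Remark 3.2.** The bias is that of Theorem 3.1 in [16] with the uniform kernel. In the variance, $\sigma^2V(m)/\{1-G(m|x_0)\}$ replaces their $\sigma_*^2(x_0)$. For responses in $[0,\tau]$, the latter tends to $m^2G(m|x_0)/\{1-G(m|x_0)\}$ as $\sigma\to0$. The ratio of the two variance formulas is therefore of order $\sigma^2$ when $G(m|x_0)>0$.

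## 4. Examples

Table 1 lists some values of the exponents. With only two moments, the unavoidable error is of order $\sigma^2$ in both classes. The variance function can help only if more moments are bounded.

*Table 1. The exponents without ($\kappa_1$) and with ($\kappa_2$) a variance function.*

| $(q,r)$ | $(2,r)$ | $(4,2)$ | $(4,4)$ | $(6,4)$ | $(12,4)$ |
|---|---|---|---|---|---|
| $\kappa_1$ | $2$ | $12/5$ | $20/7$ | $3$ | $3$ |
| $\kappa_2$ | $2$ | $14/5$ | $3$ | $10/3$ | $4$ |

### 4.1. Poisson and gamma responses

Let $Y/\sigma^2$ be Poisson with mean $m(X)/\sigma^2$, or let $Y$ be gamma with mean $m(X)$ and shape $\sigma^{-2}$. Then M5 holds with $V(m)=m$ or $V(m)=m^2$, and M3 holds for every $q$ with a suitable $K$. Exponential censoring with any bounded measurable rate satisfies M4 for every $r$, with a suitable $A$. Theorem 3.1 then applies with $\kappa_2=4$.

The lower bound concerns the whole two-moment class, not these parametric families. Censoring that is itself concentrated on the scale $\sigma$, as in the Poisson experiment of [16], is excluded by M4.

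### 4.2. When censoring is free

Let $q\ge12$ and $r\ge4$. For $L=1$, the complete-data rate is attainable in $\mathcal P_2$ if and only if $\sigma=O(n^{-1/8})$. For Poisson data this corresponds to mean counts of order at least $n^{1/4}$. In $\mathcal P_1$ the condition is $\sigma=O(n^{-2/11})$.

With a correct guide, the rate $\sigma n^{-1/2}$ is attainable if and only if $\sigma=O(n^{-1/6})$ in $\mathcal P_2$, and if and only if $\sigma=O(n^{-1/4})$ in $\mathcal P_1$. Finally, improving the guide stops improving the rate in $\mathcal P_2$ once $L$ falls below $\sigma n^{-1/2}+n^2\sigma^{16}$.

## 5. Conclusions

At small dispersion, smoothness of the censoring distribution in time can replace smoothness of the conditional laws in the covariate, up to an error of exact order $\sigma^{\kappa_p}$. The guide controls the smoothing bias, and the variance function helps to control the censoring bias. We have not treated adaptation to $\sigma$, $L$, $q$ and $r$, guides that are nonlinear in their parameters, or sharp constants.

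## Appendix: Proofs

The symbol $\lesssim$ hides constants that do not depend on $n$, $\sigma$, $L$ or the law. We write $Z=Y-m(X)$ and $\bar F=1-F$. We use the identities
$$w_*^{r-1}=(\sigma/w_*)^q,\qquad D(N)=w_N^{3/2}N^{-1/2}=\sigma^qw_N^{2-q}.\tag{A.1}$$
At $h=n^{-3/5}$ we have $Lh^2\le\sigma(nh)^{-1/2}$, because $\sigma\ge1/n$. Hence $nh_p\ge n^{2/5}\ge\sigma_0^{-2/5}$. Also $\kappa_p\ge2$, so $Lh_p^2\le\rho_p\lesssim\sigma$.

**Lemma A.1.** *Let $\sigma\le w\le z_0/2$. Suppose that $P\in\mathcal P_2$, or that $P\in\mathcal P_1$ and $\lambda=2$. Then, uniformly in $x$, with $m=m(x)$,*
$$|E\{\psi(T,\delta;m)|X=x\}|\lesssim B:=\sigma^4+|\lambda-\tfrac32|\sigma^3+\sigma^q+(\lambda w^2+\sigma^2)\{w^{r-1}+(\sigma/w)^q\},$$
$$E\{(1-\delta)\psi_0(T;m)^2|X=x\}\lesssim\lambda w^3+\sigma^{\min(3,q)}.$$

*Proof.* Condition on $X=x$ and put $v=\sigma^2V(m)$. In this proof $G$ denotes the law of $C-m$, $\gamma$ its density on $[-2z_0,2z_0]$, and $S(z)=P(C-m\ge z)$. By conditional independence,
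$$E(\psi|Z=z)=u(z)+\lambda E_1(z)+(1-\lambda/2)vE_2(z),$$
where
$$u(z)=zS(z)+\lambda\int_0^z\zeta\,dG(\zeta)+(1-\lambda/2)v\gamma(0),$$
$$E_1(z)=\int_{\zeta<z}wk_1(\zeta/w)\,dG(\zeta)-\int_0^z\zeta\,dG(\zeta),\qquad E_2(z)=\int_{\zeta<z}w^{-1}k_2(\zeta/w)\,dG(\zeta)-\gamma(0).$$

For $z\ge-w$, neither $E_1$ nor $E_2$ depends on $z$. Expand $\gamma$ at zero to degree $\lceil r\rceil-2$. The moment conditions on $k_1$ and $k_2$ give $|E_1|\lesssim w^{r+1}$ and $|E_2|\lesssim w^{r-1}$. For $z<-w$ we have $|E_1(z)|\lesssim z^2$ and $|E_2(z)|\lesssim1$. By M3,
$$E|E_1(Z)|\lesssim w^{r+1}+\sigma^qw^{2-q},\qquad E|E_2(Z)|\lesssim w^{r-1}+(\sigma/w)^q .$$

Let $\gamma_0=\gamma(0)$. Let $\gamma_1=\gamma'(0)$ if $r>2$, and $\gamma_1=0$ otherwise. Then $\gamma(\zeta)=\gamma_0+\gamma_1\zeta+O(|\zeta|^{\min(r-1,2)})$. For $|z|\le z_0$, the function $u(z)$ therefore equals (2.2) up to $O(|z|^{\min(r+1,4)})$. For $|z|>z_0$, both $u(z)$ and the first two terms of (2.2) are $O(z^2)$.

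Those two terms have expectation zero, by M5 or because $\lambda=2$. For every $j\ge2$, M3 gives
$$E\min(|Z|^j,Z^2)\le E|Z|^{\min(j,q)}\lesssim\sigma^j+\sigma^q .\tag{A.2}$$
Hence $|Eu(Z)|\lesssim\sigma^4+|\lambda-\frac32|\sigma^3+\sigma^q+\sigma^{r+1}$. Since $\sigma^{r+1}\le\sigma^2w^{r-1}$, the first bound follows.

For the second bound, censoring times in $[m-2w,m]$ contribute $O(\lambda w^3+\sigma^4/w)$, and $\sigma^4/w\le\sigma^3$. Those above $m$ contribute at most a multiple of $E\min(|Z|^3,Z^2)$, and (A.2) applies. □

**Proof of Theorem 3.1.** Constants may depend on $\alpha$.

*Step 1: the design.* The vector $\mathbf X(x)$ is bounded on $I$, uniformly in $h$. The matrix $h^{-1}\int_I\mathbf X\mathbf X^Tdx$ is continuous in $h$ and positive definite. As $h\to0$, it tends to the Gram matrix on $[-1,1]$ of nonzero multiples of the distinct monomials $u^{\nu_j}$. Its smallest eigenvalue is thus bounded below on $(0,1]$.

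For small $\sigma$, $P(\delta=1|X)\ge1/(2A)$. The entries of $\Gamma$ have variance $O(N)$. So, with probability $1-O(1/N)$, the window contains $O(N)$ points and the smallest eigenvalue of $\Gamma$ is at least a multiple of $N$. Since $\mu'\ge1/A$, on this event
$$\|\beta-\beta'\|\lesssim N^{-1}\|\Psi_1(\beta)-\Psi_1(\beta')\|\quad\text{for all }\beta,\beta'.\tag{A.3}$$

Define $\beta^\circ$ by $\mathbf X(x)^T\beta^\circ=s(x)+e(x_0)+e'(x_0)(x-x_0)$. Then $\tilde\eta(x_0)+\beta_1^\circ=\eta(x_0)$, and $|m_{\beta^\circ}-m|\lesssim Lh^2$ on $I$.

*Step 2: contraction.* Because $w\ge\sigma$, the function $\psi_0(t;m)$ is Lipschitz in $m$ with a bounded constant. It vanishes for $t\le m-2w$. For $0<\epsilon<z_0$, let $N_\epsilon$ count the censored observations with $X_i\in I$ and $T_i>m(X_i)-\epsilon$. Each of them has $|C_i-m(X_i)|\le\epsilon$ or $Z_i>\epsilon$, so
$$EN_\epsilon\lesssim N(\epsilon+\sigma^2/\epsilon^2).\tag{A.4}$$

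Let $\mathcal B$ be the ball around $\beta^\circ$ whose radius is a small fixed multiple of $\epsilon$. Once $\sigma_0$ is small, $|m_\beta-m|+2w\le\epsilon$ on $I$ for all $\beta\in\mathcal B$. Only the $N_\epsilon$ observations above then contribute to $\Psi_0$ on $\mathcal B$. By (A.3), the map $\Phi=\Psi_1^{-1}\circ(-\Psi_0)$ has Lipschitz constant $O(N_\epsilon/N)$ on $\mathcal B$. Choose first $\epsilon$ and then $\sigma_0$ small. This constant is then at most $1/2$, and the event of Step 1 holds, with probability at least $1-\alpha/2$.

*Step 3: the error.* Put
$$\mathcal E=Lh^2+B+N^{-1/2}(\sigma+\lambda w^{3/2}).$$
Replacing $m_{\beta^\circ}$ by $m$ changes each summand of $\Psi_1(\beta^\circ)$ and $\Psi_0(\beta^\circ)$ by $O(Lh^2)$. By Lemma A.1 and the inequalities of Markov and Chebyshev, outside a further event of probability $\alpha/2$,
$$\|\Psi_1(\beta^\circ)\|\lesssim N(\sigma+Lh^2),\qquad\|\Psi_1(\beta^\circ)+\Psi_0(\beta^\circ)\|\lesssim N\mathcal E .$$
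Now (A.3) gives $\|\beta^{(0)}-\beta^\circ\|\lesssim\sigma+Lh^2$ and $\|\Phi(\beta^\circ)-\beta^\circ\|\lesssim\mathcal E$. Both bounds tend to zero with $\sigma_0$. Hence $\beta^{(0)}\in\mathcal B$, $\Phi$ maps $\mathcal B$ into itself, and
$$\|\beta^{(l)}-\beta^\circ\|\lesssim\mathcal E+2^{-l}(\sigma+Lh^2).\tag{A.5}$$
In particular, $|\hat\eta-\eta(x_0)|\lesssim\mathcal E$.

*Step 4: the tuning.* We have $\min(w_*,w_N)\le\bar w\le w_*$ and $\bar w\le\max(w_N,\sigma)$. By (A.1), for $w=\bar w$,
$$\mathcal E\lesssim Lh^2+\sigma N^{-1/2}+\sigma^4+|\lambda-\tfrac32|\sigma^3+w_*^{r+1}+D(N).$$
This is $O(\rho_1)$ for $\lambda=2$. It is $O(\rho_2)$ for $\lambda=3/2$ when $w_*^{r+1}+D(N)\le\sigma^3$. In the remaining case $(\lambda,w)=(0,w_*)$, and
$$\mathcal E\lesssim Lh^2+\sigma N^{-1/2}+\sigma^3+\sigma^q+\sigma^2w_*^{r-1}.$$
In that case $\sigma^3\le\min(\sigma^3,w_*^{r+1})+\min(\sigma^3,D(N))$, so again $\mathcal E\lesssim\rho_2$. □

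The lower bound rests on a construction at a single covariate value. Call a pair of laws for $Y$ and $C$ *admissible with mean $m$* if $EY=m$ and it satisfies M3, M4 and, when $p=2$, M5. The two variables of a pair are independent.

Fix $m$ and $0\le d\le\sigma^2$ with $m,m+d\in\mathcal M$. Use the centred coordinates $z$ for $Y-m$ and $\zeta$ for $C-m$. Put
$$v=\sigma^2V(m),\qquad\ell=\sqrt{3v},\qquad d_2=\tfrac12\{\sigma^2V(m+d)-v+d^2\},$$
so that $|d_2|\lesssim\sigma^2d$. Let $U_t$ be the uniform law on $[-t,t]$, and write $U=U_\ell$. For a scale $w\in[\ell,z_0]$, define
$$\pi=\tfrac14(\ell/w)^q,\qquad F_*=\tfrac12U+\pi U_w+(\tfrac12-\pi)U_{\ell'},\qquad(\tfrac12-\pi)\ell'^2=\tfrac12\ell^2-\pi w^2 .$$
Since $\pi\ell^2\le\pi w^2\le\ell^2/4$, we have $0<\ell'\le\ell$. The law $F_*$ has mean zero, variance $v$ and $q$th absolute moment at most $5\ell^q/4$. Its density satisfies
$$f_*\ge\frac1{4\ell}1_{[-\ell,\ell]}+\frac{\pi}{2w}1_{[-w,w]}.\tag{A.6}$$
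Any law with density at most $2f_*$ and mean $0$ or $d$ has a centred $L_q$ norm at most $\sqrt{5/2}\,\ell+d\le K\sigma$, for small $\sigma$. It therefore satisfies M3.

Let $G_0$ be uniform on $[0,\tau']$, with $\tau'$ so large that M4 holds with strict inequalities. Let $\vartheta$ be smooth, supported in $(-2z_0,2z_0)$ and equal to one near $[-z_0,z_0]$. Write $\|\cdot\|_r$ for the Hölder norm on $[-2z_0,2z_0]$. Since $r>1$, the function $\bar G_0(m+\zeta)\{1+\vartheta(\zeta)e(\zeta)\}$ is a survival function satisfying M4 whenever $\|e\|_r$ is below a fixed constant.

**Lemma A.2.** *Let $b,a_2,a_3$ be smooth, with $b=0$ on $(-\infty,-w]$ and $a_2,a_3$ supported in $[-w,w]$. Define*
$$a_1=-\bar Ub'-2za_2-3z^2a_3,\qquad a_0=\bar U(zb'-b)+z^2a_2+2z^3a_3 .$$
*There is a constant $\epsilon_1>0$ such that the following holds for small $\sigma$. Suppose that*

1. *$\int a_0=d$ and $\int a_j=0$ for $j=1,2,3$; if $p=2$, also $\int za_0=d_2$ and $\int za_j=0$ for $j=1,2,3$;*
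2. *$|a_j'|\le\epsilon_1f_*$ almost everywhere, for $j=0,\dots,3$;*
3. *$\|b\|_r\le\epsilon_1$.*

*Then a mixture, with fixed weights, of seven admissible pairs with mean $m$ gives the same law of $(T,\delta)$ as one admissible pair with mean $m+d$.*

*If condition 3 is replaced by the requirement that $b$ be supported in $[-w,-\ell]$, there are such pairs for which the chi-square divergence between the two laws of $(T,\delta)$ is $O(\int b^2+\int b'^2)$.*

*Proof.* We describe each pair by its two survival functions. Take a small constant $\epsilon_2$, and then $\epsilon_1$ much smaller. Give weight $1/4$ to the pair
$$\big(\bar U,\ \bar G_0(1-4\vartheta b)\big),$$
and weight $1/8$ to each of
$$\big(\bar F_*-4\xi a_j/\epsilon_2,\ \bar G_0(1+\xi\epsilon_2\vartheta\zeta^j)\big),\qquad j=1,2,3,\quad\xi=\pm1 .$$
The single pair is $(\frac14\bar U+\frac34\bar F_*+a_0,\ \bar G_0)$.

Each $a_j$ is Lipschitz and supported in $[-w,w]$. By condition 2, all the response densities lie between $0$ and $2f_*$. Adding a function $a$ to a survival function adds $\int a$ to the first moment and $2\int za$ to the second. Conditions 1 and 3 therefore show that all eight pairs are admissible with the stated means.

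The joint survival function of the single pair, minus that of the mixture, is $\bar G_0(m+\zeta)H(z,\zeta)$, where
$$H(z,\zeta)=\bar U(z)\vartheta(\zeta)b(\zeta)+a_0(z)+\vartheta(\zeta)\sum_{j=1}^3a_j(z)\zeta^j .$$
For $|z|\le z_0$, the definitions of $a_0$ and $a_1$ give $H(z,z)=0$ and $\partial_\zeta H(z,z)=0$. Hence also $\partial_zH(z,z)=0$ almost everywhere. For $|z|>z_0$, $H$ vanishes near $(z,z)$. The two sub-densities of $(T,\delta)$ are minus the two partial derivatives of the joint survival function on the diagonal. They therefore agree.

For the last assertion, replace the first pair by $(\bar U,\bar G_0)$. The uncensored sub-density is unchanged, because $b=0$ on $[-\ell,\ell]$. The censored sub-density changes by $(\bar G_0b)'$, up to sign, on $[-w,-\ell]$. There the censored sub-density of the single pair is at least $1/(4\tau')$. This gives the bound. □

**Proof of Theorem 3.2.** Let $X$ be uniform and $h=h_p$. If $h=1$, put $\varphi\equiv1$. Otherwise put $\varphi(x)=\varphi_0((x-x_0)/h)$, where $\varphi_0$ is a smooth function with values in $[0,1]$, supported in $[-1,1]$, and with $\varphi_0(0)=1$. We compare
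$$\eta_0=\tilde\eta\qquad\text{and}\qquad\eta_1=\tilde\eta+c\Delta\varphi,$$
where $\Delta\le\rho_p$ and $c$ is small. Both satisfy M2, because $Lh^2=\rho_p$ when $h<1$ and constants belong to $\mathcal S$. The difference of the means, $d(x)=\mu(\eta_1(x))-\mu(\eta_0(x))$, lies in $[0,Ac\Delta]$ and vanishes outside $I$.

Suppose that some mixture of laws of the sample with $\eta=\eta_0$ is within total variation $1/3$ of a law with $\eta=\eta_1$. By Le Cam's testing bound (see [18], Chapter 2), every estimator then errs by at least $c\Delta/2$ with probability at least $1/3$ under one of the laws involved. It suffices to show this for $\Delta=\sigma N^{-1/2}$ and for each of
$$\begin{aligned}p=1:&\quad\sigma^3,\quad w_*^{r+1},\quad D(N);\\ p=2:&\quad\sigma^4,\quad\sigma^q,\quad\sigma^2w_*^{r-1},\quad\min(\sigma^3,w_*^{r+1}),\quad\min(\sigma^3,D(N)),\end{aligned}\tag{A.7}$$
since the largest of these values is comparable to $\rho_p$.

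By (A.1), $D(N)\le\sigma N^{-1/2}$ if $w_N\le\sigma^{2/3}$, and $D(N)\le w_*^{r+1}$ if $w_N\ge w_*$. We therefore need the terms containing $D$ only when $\sigma^{2/3}\le w_N\le w_*$. With this restriction, every value in (A.7) is at most $\sigma^2$.

*Step 1: the classical term.* Take $C\sim G_0$ and $Y=m(X)+\sigma V(m(X))^{1/2}\varepsilon$. Here $\varepsilon$ is independent of $X$, with mean zero, variance one, support in $[-4,4]$ and a density whose square root is smooth. The squared Hellinger distance between the two laws of $Y$ at $x$ is $O(d(x)^2/\sigma^2)$. For the whole sample it is $O(c^2N\Delta^2/\sigma^2)$. This handles $\Delta=\sigma N^{-1/2}$.

*Step 2: from mixtures to the model.* For the other terms, we apply Lemma A.2 at every $x$, with $m=\mu(\tilde\eta(x))$ and $d=d(x)$. All the functions constructed below are measurable in $x$.

Split $[0,1]$ into $6n^2$ equal cells. Give each cell one of the seven labels, independently and with the weights of the lemma. Every labelling defines a law in $\mathcal P_p$ with $\eta=\eta_0$. With probability at least $11/12$, no two covariates fall in the same cell, and the labels of the observations are then independent. The mixture over labellings is thus within total variation $1/12$ of an i.i.d. sample from the averaged law.

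It remains to verify conditions 1–3. Choose smooth functions $\phi_k$ supported in $(-1,1)$ with $\int u^j\phi_k=1\{j=k\}$ for $0\le j,k\le4$. Put $\phi_{k,w}(z)=w^{-k-1}\phi_k(z/w)$, which has the same property.

*Step 3: the terms $\sigma^4$, $\sigma^q$ and $\sigma^3$.* Take $b=0$. For $p=2$, set
$$a=d\,\phi_{3,w}+d_2\,\phi_{4,w},\qquad a_2=-3za,\qquad a_3=2a .$$
Then $a_1=0$ and $a_0=z^3a$, so that $H=(z-\zeta)^2(z+2\zeta)a(z)$ where $\vartheta=1$. Condition 1 holds by the choice of the $\phi_k$. Since $|a_j'|\lesssim dw^{-5}$, (A.6) gives condition 2 when $d$ is at most a small multiple of $w^4(\sigma/w)^q$. The choices $w=\ell$ and $w=z_0$ give $\Delta=\sigma^4$ and $\Delta=\sigma^q$.

For $p=1$, take $w=\ell$, $a_2=d\,\phi_{2,\ell}$ and $a_3=0$. Condition 1 holds and $|a_j'|\lesssim d\ell^{-4}$. This gives $\Delta=\sigma^3$.

*Step 4: the terms containing $w_*$.* Let $w$ be $w_*$ or $w_N$. For small $\sigma$ we have $2\ell\le w\le z_0$. Let $\chi$ be smooth, equal to zero on $(-\infty,-1]$ and to one on $[-1/2,\infty)$. Set
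$$Q(z)=\chi(z/w)(c_0+c_1z+c_3z^3/6),\qquad b=Q'',\qquad a_2=c_2\phi_{2,\ell},\qquad a_3=0 .$$
The functions $b'$, $zb'$, $zb'-b$ and $z(zb'-b)$ are the derivatives of
$$Q'',\qquad zQ''-Q',\qquad zQ''-2Q',\qquad z^2Q''-3zQ'+3Q .$$
These four functions vanish for $z\le-w$. On $[-\ell,\ell]$ they equal $c_3z$, $c_3z^2/2-c_1$, $-2c_1$ and $3c_0$. Integration by parts against $\bar U$ now gives
$$\int a_1=0,\qquad\int za_1=c_1-\frac{c_3v}2-2c_2,\qquad\int a_0=c_2-2c_1,\qquad\int za_0=3c_0 .$$
Condition 1 therefore holds for each of the following choices.

| Choice | $p$ | $c_0$ | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|---|---|
| (a) | 2 | $d_2/3$ | $-d/2$ | $0$ | $-d/v$ |
| (b) | 2 | $d_2/3$ | $-2d/3$ | $-d/3$ | $0$ |
| (c) | 1 | $0$ | $-d/2$ | $0$ | $0$ |

Put $\Lambda=|c_3|+|c_1|w^{-2}+|c_0|w^{-3}$. Then $\Lambda\lesssim d/\sigma^2$ in (a), and $\Lambda\lesssim d/w^2$ in (b) and (c). On $[-w,-w/2]$ we have $|b^{(k)}|\lesssim\Lambda w^{1-k}$ for each fixed $k$, and to the right of this interval $b(z)=c_3z$. It follows that
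$$\|b\|_r\lesssim\Lambda w^{1-r},\qquad|a_j'|\lesssim\frac\Lambda w1_{[-w,-w/2]}+\Big(\frac\Lambda\ell+\frac{|c_2|}{\ell^4}\Big)1_{[-\ell,\ell]} .$$
By (A.6), condition 2 holds if $\Lambda(w/\sigma)^q$ and $|c_2|\sigma^{-3}$ are small enough. Condition 3 holds if $\Lambda w^{1-r}$ is small enough. For $w=w_*$, the two requirements on $\Lambda$ coincide by (A.1). Choices (a), (b) and (c) then give
$$\Delta=\sigma^2w_*^{r-1},\qquad\Delta=\min(\sigma^3,w_*^{r+1}),\qquad\Delta=w_*^{r+1},$$
respectively.

*Step 5: the terms containing $D$.* Take $w=w_N$. Use choice (b) with $\Delta=\min(\sigma^3,D(N))$, or choice (c) with $\Delta=D(N)$. Since $D(N)=w^2(\sigma/w)^q$, condition 2 holds as in Step 4. Since $c_3=0$, the function $b$ is supported in $[-w,-w/2]$, and the last assertion of Lemma A.2 applies. The chi-square divergence at $x\in I$ is at most a multiple of
$$\Lambda^2w\lesssim c^2D(N)^2w_N^{-3}=c^2/N,$$
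and it is zero outside $I$. For one observation it is therefore $O(c^2/n)$. The total variation between the two product laws is at most $1/6$ for small $c$. Together with Step 2, this gives a distance below $1/3$.

All the responses used in the proof lie within $z_0$ of $\mathcal M$, and hence in $[0,\tau]$. □

**Proof of Corollary 3.1.** With $t=(2q-4)/(2q-1)$,
$$D(N)=(\sigma N^{-1/2})^t(\sigma^{(q+4)/3})^{1-t}\le\sigma N^{-1/2}+\sigma^{(q+4)/3}.$$
If $q\ge8$, then $(q+4)/3\ge4$. If $q\ge2(r-1)$, then $\omega\ge2/3$, and so $\omega(r+1)=q-\omega(q-2)\le(q+4)/3$. In both cases $R_p(N)\asymp\sigma N^{-1/2}+\sigma^{\kappa_p}$, and (3.1) gives the rate.

The quantity $\omega(r+1)$ is nondecreasing in $q$ and in $r$, and equals $4$ at $(12,4)$. It is at most $q$ and at most $2+\omega(r-1)$. This gives the stated exponents. □

**Proof of Theorem 3.3.** The bandwidth conditions imply $\sigma\to0$, $h\to0$ and $h^2=O(\sigma N^{-1/2})$. For $w=\sigma^{4/5}$ we have $B\lesssim\sigma^4=o(\sigma N^{-1/2})$ and $w^3=o(\sigma^2)$. Hence $\mathcal E=O(\sigma N^{-1/2})$.

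Repeat Steps 1–3 of the proof of Theorem 3.1 with $\epsilon=\sigma^{2/5}$. By (A.4), $N_\epsilon=o_p(N)$. By (A.5), both $\beta^{(n-1)}$ and $\beta^{(n)}$ are within $O_p(\sigma N^{-1/2})$ of $\beta^\circ$. Therefore
$$\Psi_0(\beta^{(n-1)})=\sum_{X_i\in I}(1-\delta_i)\mathbf X_i\psi_0(T_i;m(X_i))+o_p(\sigma N^{1/2}).$$
Write $\psi_i=\psi(T_i,\delta_i;m(X_i))$, and expand $\mu$ and $\eta-\tilde\eta$ in the equation $\Psi_1(\beta^{(n)})=-\Psi_0(\beta^{(n-1)})$. This yields
$$\Gamma(\beta^{(n)}-\beta^\circ)=g'(m)\sum_{X_i\in I}\mathbf X_i\psi_i+\frac{(\eta-\tilde\eta)''(x_0)}2\sum_{X_i\in I}\delta_i\mathbf X_i(X_i-x_0)^2+o_p(\sigma N^{1/2}).$$

Put $f=f_X(x_0)\{1-G(m|x_0)\}$. Since $P(\delta=1|X=x)=1-G(m(x)|x)+O(\sigma)$, we have, in probability,
$$\Gamma/N\to f\,\mathrm{diag}(2,2/3),\qquad(Nh^2)^{-1}\sum_{X_i\in I}\delta_i(X_i-x_0)^2\to2f/3 .$$
By Lemma A.1, $\sum_{X_i\in I}\mathbf X_i\psi_i$ has mean $o(\sigma N^{1/2})$, and its censored part has variance $o(N\sigma^2)$. For the uncensored part,
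$$E(\delta Z|X=x)=O(\sigma^2),\qquad E(\delta Z^2|X=x)=\sigma^2V(m(x))\{1-G(m(x)|x)\}+O(\sigma^3),$$
and M3 gives Lyapunov's condition. The vector $\sum_{X_i\in I}\mathbf X_i\psi_i$ is thus $O_p(\sigma N^{1/2})$, and its first coordinate, divided by $\sigma N^{1/2}$, converges in distribution to $\mathcal N(0,2fV(m))$. Solving for $\beta_1^{(n)}-\beta_1^\circ$ gives the theorem. □
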